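# The Exact Sample Exponent of Counterfactual Inference with Untrusted Synthetic Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much real data an untrusted generator of counterfactual labels can replace when prediction intervals must stay valid however poor the generator is. Each unit undergoes $H$ treatment decisions without carry-over and is treated at each with probability at least $p$. The target is an arbitrary function of its outcomes under the always-treat regimen. Conformal counterfactual inference and its synthetic-powered variants need on the order of $p^{-H}$ units here, even with a perfect generator. We prove that if the generator gets at most $k$ of the $H$ labels wrong for most units, the optimal number of units is $\exp\{(1+o(1))H\mathcal E(k/H)\}$ as $k\to\infty$, for an explicit function $\mathcal E$. Synthetic labels therefore give an exponential saving, with no loss of validity, exactly when their error rate is below $1/2$. For $k=o(H)$ the optimum is $\exp\{(4+o(1))k(1-p)/p\}$, whatever the horizon. It is attained by a signed combination of hybrid real and synthetic labels, and it is unchanged for adaptive multi-arm policies over polynomial horizons.

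## 1 Introduction

### 1.1 Context and Motivation

Consider a trial in which, on each of $H$ days, a patient is given a short-acting drug with probability $p$. A clinician asks how a patient would fare if treated every day, as measured by the number of symptom-free days or the longest run of bad ones. With $p=0.2$ and $H=50$, no participant will ever have followed that regimen. A pre-trained model can supply the missing outcomes, but nothing certifies that they are right.

Farzaneh, Zecchin and Simeone [1] proposed using such synthetic labels when treated units are scarce. Their method, SP-CCI, extends conformal counterfactual inference (CCI) [2] by debiasing the synthetic labels through prediction-powered inference (PPI) [3]. Their work raises a basic question: *as a function of label quality and treatment imbalance, how many real units are still needed?*

For one decision with a fixed treatment probability, label quality affects a variance. For a sequence of decisions the imbalance compounds, and label quality turns out to control an exponent. We determine this exponent at every quality level and every imbalance.

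**Scope:** The main result assumes known propensities and no carry-over between decisions. A unit's outcomes may be arbitrarily dependent. The sample complexity is a worst case over target functions, so a particular target can be easier. Section 5 treats bounded carry-over and labels that are only approximately right.

**Coverage guarantee:** We use the high-probability guarantee of [1, 4]. It holds at every sample size and for every generator. Label quality affects only the width of the interval.

### 1.2 Further Related Work and Main Contributions

Appendix A discusses the literature. The closest mathematical precedent is lossy population recovery [13–15], which estimates the probabilities of individual strings from samples with erased coordinates. Our contributions are the following.

- **Methodology:** We introduce hybrid-label CCI (HL-CCI), which calibrates on units that followed the target regimen only in part.
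- **Theory:** We find the optimal sample exponent, with a lower bound that applies to all calibration rules. It has a sharp threshold at error rate $1/2$ and a horizon-free regime.
- **Applications:** We extend the result to adaptive policies with several arms, and the upper bound to bounded carry-over and continuous outcomes.

## 2 Problem Definition

A unit has covariates $X$ and potential outcomes $Y_h(0),Y_h(1)$ for slots $h=1,\dots,H$, all in standard Borel spaces. Their joint law is arbitrary. In slot $h$ we observe a treatment $T_h\in\{0,1\}$ and the outcome $Y_h(T_h)$. The counterfactual of interest is
$$Y=(Y_1(1),\dots,Y_H(1)).$$
A pre-trained, possibly randomized generator maps $X$ to a synthetic label $\hat Y=(\hat Y_1,\dots,\hat Y_H)$. Call slot $h$ *wrong* if $\hat Y_h\ne Y_h(1)$. Let $K$ be the number of wrong slots, which is not observed.

Treatments are sequentially randomized. Given $X$, $\hat Y$, all potential outcomes and all earlier treatments, the probability $e_h$ that $T_h=1$ is a known function of $X$ and the observed past, and $e_h\ge p$. We write $r=(1-p)/p$ for the imbalance ratio. The calibration data consist of $n$ i.i.d. units.

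A fixed real-valued score $s$ defines nested sets $\Gamma_\eta(x)=\{y:s(x,y)\le\eta\}$. For a scalar target $\psi(x,y)$, the score
$$s(x,y)=\max\{\hat q_{\rm lo}(x)-\psi(x,y),\ \psi(x,y)-\hat q_{\rm hi}(x)\}$$
gives the intervals $[\hat q_{\rm lo}-\eta,\hat q_{\rm hi}+\eta]$ of [1, 2]. For a new unit from the population, define the coverage and the oracle threshold
$$F(\eta)=\Pr(s(X,Y)\le\eta),\qquad \eta_a=\min\{\eta:F(\eta)\ge1-a\}.$$

Fix $p\in(0,1)$, $\alpha\in(0,1/2]$ and $\delta\in(0,1/4]$, and let $0<\varepsilon\le\alpha/10$. A possibly randomized calibration rule $\hat\eta\in\mathbb R\cup\{\infty\}$ is **valid** if
$$\Pr\big(F(\hat\eta)\ge1-\alpha\big)\ge1-\delta\quad\text{under every law.}\tag{1}$$
It is **$k$-efficient** if
$$\Pr\big(\hat\eta\le\eta_{\alpha-\varepsilon}\big)\ge1-\delta\quad\text{under every law with }\Pr(K>k)\le\varepsilon/4.\tag{2}$$
Condition (2) asks for an interval no wider than the oracle's at a slightly higher coverage level. It lets the generator fail completely on a small fraction of units.

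Let $n^*(H,k)$ be the least $n$ such that a valid and $k$-efficient rule exists for every choice of spaces, score, generator and logging rule as above. The case $k=H$ assumes nothing about the generator, and so describes calibration without useful synthetic labels.

## 3 Background: Calibration from Fully Treated Units

CCI [2] reweights the units in the target arm. SP-CCI [1] uses those units to correct an estimate computed from synthetic labels. GESPI [5] uses them to build a guardrail around a pooled analysis. When the target arm is the always-treat regimen, all three read real outcomes only from units with $T_1=\dots=T_H=1$.

Any rule of this kind needs $n\ge(1-2\delta)p^{-H}$, even for $k=0$. To see this, take $e_h\equiv p$, $\hat Y\equiv0$ and $s(x,y)=\sum_hy_h$. Conditions (1) and (2) force the rule to distinguish $Y\equiv(0,\dots,0)$ from $Y\equiv(1,\dots,1)$ with both error probabilities at most $\delta$. Its input is the same under the two laws unless some unit is fully treated, which has probability at most $np^H$.

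## 4 Efficient Calibration with Hybrid Counterfactual Labels

A partly treated unit reveals some of the generator's errors. HL-CCI corrects the revealed errors one at a time and extrapolates to the label in which all errors are corrected. It has integer parameters $0\le k\le d\le m\le H$.

### 4.1 Generating Hybrid Labels

For each calibration unit, draw one synthetic label and apply the following steps.

1. **Equalize the propensities.** Retain each treated slot $h$ with probability $p/e_h$. Call the unit *usable* if at least $m$ slots are retained.
2. **Find errors.** For a usable unit, choose $m$ retained slots uniformly at random. Let $J$ be the number of wrong slots among them, and put these wrong slots in uniformly random order.
3. **Correct them in turn.** For $0\le j\le\min(J,k)$, form the hybrid label $Y^{(j)}$ from $\hat Y$ by inserting the real outcomes in the first $j$ of these slots.

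### 4.2 Constructing Reliable Prediction Sets

For $0\le j\le k$, let $\varphi_j$ minimize $\sum_{i=0}^H\varphi(i)^2$ among polynomials $\varphi$ of degree at most $d$ that satisfy
$$\varphi(i)=\mathbf 1\{i=j\},\qquad 0\le i\le k.\tag{3}$$
Write $(x)_l=x(x-1)\cdots(x-l+1)$. Expand $\varphi_j$ and define the weight function $g_j$ by
$$\varphi_j(i)=\sum_{l=0}^dc_{jl}\frac{(i)_l}{(H)_l},\qquad g_j(i)=\sum_{l=0}^dc_{jl}\frac{(i)_l}{(m)_l}.\tag{4}$$
Two constants, computable in advance, measure the bias and the range:
$$\gamma=\max_{k<i\le H}\sum_{j=0}^k|\varphi_j(i)|,\qquad B=\max_{0\le i\le m}\sum_{j=0}^k|g_j(i)|.$$
We set $\gamma=0$ if $k=H$. With $n'$ usable units, the coverage estimate is
$$\hat F(\eta)=\frac1{n'}\sum_{\text{usable }i}\ \sum_{j=0}^{\min(J_i,k)}g_j(J_i)\,\mathbf 1\{s(X_i,Y_i^{(j)})\le\eta\}.\tag{5}$$
HL-CCI returns $\Gamma_{\hat\eta}$, where
$$\hat\eta=\min\{\eta:\hat F(\eta)\ge1-\alpha+\gamma+\Delta\},\qquad \Delta=5B\sqrt{\log(2/\delta)/n'}.\tag{6}$$
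We set $\hat\eta=\infty$ if $n'=0$ or no such $\eta$ exists. Each unit costs one generator call and at most $k+1$ evaluations of the score.

### 4.3 Theoretical Guarantees

Proofs are in Appendix B. The first result makes no assumption on the generator.

**Proposition 4.1.** *HL-CCI satisfies (1) for every $n$ and all $k\le d\le m\le H$.*

The cost of efficiency depends on two quantities:
$$\pi_m=\Pr(\mathrm{Bin}(H,p)\ge m),\qquad \rho(d,m)=\prod_{M=m+1}^H\Big(1-\frac{d(d+1)}{M(M+1)}\Big)\quad(d\le m).$$
We set $\rho(d,m)=0$ for $d>m$. Here $\pi_m$ is the probability that a unit is usable, and $1/\rho(d,m)$ controls the variance added by extrapolation.

**Proposition 4.2.** *Let $w\ge1$ be an integer, let $d\le m\le H$, and put*
$$\Lambda=4\max_{0\le i<\min(k+w,H)}(i+1)(H-i),\qquad \theta=\begin{cases}(\Lambda/(d+1)^2)^w,&d<H,\\0,&d=H.\end{cases}$$
*If $\theta\le\varepsilon/(16(k+1))$, then $d\ge k$, and HL-CCI is $k$-efficient whenever*
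$$n\ge\frac{3200\,(k+1)^2\log(2/\delta)}{\varepsilon^2\,\pi_m\,\rho(d,m)}.\tag{7}$$
*Consequently, there is a constant $C_p$ depending only on $p$ such that, for every $H$,*
$$n^*(H,k)\le e^{C_p(k+\log(1/\varepsilon))}\log(1/\delta).\tag{8}$$

The quality of the generator need not be known. A $k$-efficient rule is also efficient for every smaller $k$, so one takes the largest $k$ that (7) allows.

To state the main result, let $\mathrm{kl}(\nu\|p)$ be the binary relative entropy. For $t\in[0,1]$ define
$$G(t)=\min_{t\le\nu\le1}\Big\{\mathrm{kl}(\nu\|p)+\int_\nu^1\log\frac{u^2}{u^2-t^2}\,du\Big\}.\tag{9}$$
The minimum is attained at $\nu_t=\big(p+\sqrt{p^2+4(1-p)t^2}\big)/2$. Set
$$\mathcal E(\kappa)=G(t(\kappa)),\qquad t(\kappa)=\begin{cases}2\sqrt{\kappa(1-\kappa)},&\kappa\le1/2,\\1,&\kappa>1/2.\end{cases}$$

**Theorem 4.3.** *As $k\to\infty$, uniformly over $H\ge k$ and $\varepsilon\in[1/k,\alpha/10]$,*
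$$\boxed{\ \log n^*(H,k)=(1+o(1))\,H\,\mathcal E(k/H).\ }\tag{10}$$

*(a) The function $\mathcal E$ is continuous, strictly increasing on $[0,1/2]$, and equal to $\log(1/p)$ on $[1/2,1]$. As $\kappa\to0$, $\mathcal E(\kappa)=4r\kappa+O(\kappa^2)$.*

*(b) HL-CCI attains the upper bound.*

*(c) The lower bound holds with binary outcomes, a constant covariate, $e_h\equiv p$, and the parity of $\sum_hy_h$ as score. If $\varepsilon\le k^{-3/4}$, it also holds for the total $\sum_hy_h$ itself.*

The theorem has three regimes.

- **Error rate at least $1/2$.** The exponent is $\log(1/p)$, the same as for importance weighting. In particular, the absence of carry-over gives no exponential saving on its own.
- **Error rate $\kappa\in(0,1/2)$.** Synthetic labels save a factor exponential in $H$. The threshold $1/2$ is the same for every $p$ and every outcome space with at least two points.
- **Few errors, $k=o(H)$.** The optimum is $e^{(4+o(1))rk}$. To leading order the horizon is free, and each additional error multiplies the cost by $e^{4r}$.

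In the last two regimes, the optimal calibration set under $e_h\equiv p$ typically contains no fully treated unit. By (c), unlabeled covariates and further generator calls cannot improve (10).

## 5 Numerical Values and Extensions

### 5.1 The Size of the Saving

The table evaluates (9) at $p=0.2$, roughly the treated fraction in the IHDP benchmark used in [1]. The entries are asymptotic exponents, not simulation results.

| Error rate $\kappa$ | 0.01 | 0.05 | 0.10 | 0.25 | $\ge0.5$ |
|---|---|---|---|---|---|
| $\mathcal E(\kappa)$ | 0.13 | 0.48 | 0.78 | 1.32 | 1.61 |
| $\mathcal E(\kappa)/\log(1/p)$ | 0.08 | 0.30 | 0.48 | 0.82 | 1 |

At the exponential scale, a generator with 90% accuracy reduces the required sample to about the square root of what the methods of Section 3 need.

### 5.2 Policy Evaluation, Carry-Over and Continuous Outcomes

Suppose there are finitely many arms, at least two, and each is logged with known conditional probability at least $p$. The generator supplies $\hat Y_h(a)$ for every slot $h$ and arm $a$. A target policy chooses each arm as a function of $X$ and its own earlier outcomes. Let $Y$ be the outcome sequence under this policy, and let $K$ count the generator's errors on the arms that the policy selects.

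**Proposition 5.1.** *For any fixed $c\ge1$, equation (10) also holds for this problem, uniformly over $k\le H\le k^c$. The worst case now also ranges over target policies.*

The next result returns to the always-treat regimen.

**Proposition 5.2.** *Suppose each outcome depends on the treatments in a known set of at most $U$ slots, and each slot affects at most $U$ outcomes. After a change to step 1, Propositions 4.1 and 4.2 hold with $p$ replaced by $(1-(1-p)^{1/U})^U$. With unrestricted carry-over, $(1-2\delta)p^{-H}$ units are necessary even for $k=0$.*

Both are proved in Appendix C.

For real-valued outcomes, exact agreement can be replaced by a tolerance $\tau$. Replace $Y_h(1)$ by $\hat Y_h$ whenever they differ by at most $\tau$, and run HL-CCI on the modified outcomes. Then $K$ counts only errors larger than $\tau$. If $s(x,\cdot)$ is $C$-Lipschitz in the maximum norm, the modification moves the score by at most $C\tau$. Hence $\hat\eta+C\tau$ is valid, and it satisfies (2) with $\eta_{\alpha-\varepsilon}+2C\tau$ in place of $\eta_{\alpha-\varepsilon}$.

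## 6 Conclusion and Future Work

We have determined the exponential rate at which untrusted synthetic labels replace real units in counterfactual inference for treatment sequences. The saving comes from checking the generator on partly treated units, and it requires no relaxation of coverage.

Several questions remain. The lower bound uses the small fraction of poorly predicted units allowed in (2), so narrower error models may have smaller exponents. The constants in (7) are not optimized. The exact exponent under bounded or Markovian carry-over is open.

## Appendix A. Further Related Work

**Synthetic data and conformal inference:** Auxiliary data have been used to reduce calibration variance [1, 6], to trade a relaxed worst-case level for shorter intervals [5], and to improve conditional coverage [7]. Reference [8] gives conformal intervals for individual effects at repeated decision points. We know of no earlier exact sample exponent in terms of generator quality.

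**Off-policy evaluation:** Doubly robust estimators use a model as a control variate but keep cumulative importance weights [9]. Markov structure improves the efficiency bound for means, and the bound is attained under conditions on nuisance estimates [10]. Slate estimators avoid exponential weights through additivity assumptions [11, 12]. Our validity guarantee needs neither additivity nor accurate nuisance estimates.

**Population recovery:** Reference [15] estimates the probability of one binary string to accuracy $\xi$ from about $\xi^{-2\max(r,1)}$ erased samples, and proves this optimal. With a constant generator, summing such estimates over a Hamming ball of radius $k$ gives a log sample size of order $k\log(eH/k)$. Our result removes the logarithm, identifies the constant, and allows arbitrary outcome spaces. Weighting by a function of an observed count, and matching the estimator by a two-point lower bound, follow the approach of [13–15].

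**Polynomial methods:** The degree scale $\sqrt{kH}$ is familiar from approximate degree [16, 17]. The diagonalization of hypergeometric sampling by Hahn polynomials (Lemma B.1) is known. These polynomials are used for indistinguishability bounds in [18, 19] and for stable inversion in [20]. The value $2\sqrt{\kappa(1-\kappa)}$ corresponds to the edge of their saturated region [21]. We prove the facts that we need directly. The new steps are the hybrid-label estimator and the matching bounds in (10).

## Appendix B. Proofs

### B.1 Three lemmas

Regard functions on $\{0,\dots,M\}$ as vectors with Euclidean norm $\|\cdot\|$, and write $\mathbf 1_i$ for the indicator vector of $i$. Let $u_0^M,\dots,u_M^M$ be the orthonormal polynomials for counting measure, with positive leading coefficients.

On $\{0,\dots,H\}$ put $b(i)=(i+1)(H-i)$ and
$$(Lf)(i)=b(i)\,[f(i)-f(i+1)]+b(i-1)\,[f(i)-f(i-1)].$$
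Since $b(-1)=b(H)=0$, this defines a symmetric matrix, with
$$\langle f,Lf\rangle=\sum_{i=0}^{H-1}b(i)(f(i+1)-f(i))^2.$$
Let $(A_mg)(i)=\mathbb E\,g(J)$, where $J$ counts the marked items in a uniform $m$-subset of $H$ items, of which $i$ are marked.

**Lemma B.1.** *We have $Lu_l^H=l(l+1)u_l^H$. For $l\le m$,*
$$A_mu_l^m=\sigma_lu_l^H,\qquad \sigma_l^2=\frac{H+1}{m+1}\,\rho(l,m).$$
*Hence $A_m^\top u_l^H$ equals $\sigma_lu_l^m$ for $l\le m$ and vanishes for $l>m$. In particular, $A_m^\top$ maps the uniform distribution to the uniform distribution.*

*Proof.* The matrix $L$ maps $i^l$ to $l(l+1)i^l$ plus terms of lower degree. Its symmetry gives the first claim.

Deleting one of $M$ items at random corresponds to the operator $Q$ given by
$$(Qg)(i)=\frac{i\,g(i-1)+(M-i)g(i)}M,\qquad (Q^\top f)(i)=\frac{(i+1)f(i+1)+(M-i)f(i)}M.$$
On polynomials of degree $l<M$, both operators preserve the degree. They multiply the leading coefficient by $(M-l)/M$ and $(M+l+1)/M$, respectively. Thus $Qu_l^{M-1}$ has degree $l$ and is orthogonal to all lower degrees. It is therefore a multiple of $u_l^M$, and the square of that multiple is
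$$\frac{(M-l)(M+l+1)}{M^2}=\frac{M+1}M\Big(1-\frac{l(l+1)}{M(M+1)}\Big).$$
Compose these operators over $M=m+1,\dots,H$. ∎

**Lemma B.2.** *With $\theta$ as in Proposition 4.2, suppose $\theta\le1/2$. Then $d\ge k$, $\gamma\le2(k+1)\theta$ and $B\le2(k+1)/\sqrt{\rho(d,m)}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d$, and let $f$ be supported on $\{0,\dots,k\}$.

Each application of $L$ extends the support by at most one point. So $L^wf$ is unchanged if every $b(i)$ with $i\ge k+w$ is set to zero. The resulting matrix has norm at most $\Lambda$, by its quadratic form, and hence $\|L^wf\|\le\Lambda^w\|f\|$. On the range of $I-\Pi$, the eigenvalues of $L$ are at least $(d+1)^2$. Therefore
$$\|(I-\Pi)f\|\le\theta\|f\|.$$
This also holds when $d=H$, since then $\Pi=I$.

It follows that the block $W$ of $\Pi$ indexed by $\{0,\dots,k\}$ satisfies $W\succeq(1-\theta^2)I$. Comparing ranks gives $d\ge k$.

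Let $f_j=W^{-1}\mathbf 1_j$, extended by zero. The polynomial $\Pi f_j$ satisfies (3) and has squared norm $\langle\mathbf 1_j,W^{-1}\mathbf 1_j\rangle$. By minimality,
$$\|\varphi_j\|^2\le\frac1{1-\theta^2}\le4.$$
The points $0,\dots,k$ contribute exactly $1$ to $\|\varphi_j\|^2$, so
$$\sum_{i>k}\varphi_j(i)^2\le\frac{\theta^2}{1-\theta^2}\le4\theta^2.$$
This bounds $\gamma$.

The hypergeometric identity $\mathbb E(J)_l=(m)_l(i)_l/(H)_l$ and (4) give $A_mg_j=\varphi_j$. Since $g_j$ has degree at most $d$ and $\rho(l,m)$ is nonincreasing in $l$, Lemma B.1 yields $\rho(d,m)\|g_j\|^2\le\|\varphi_j\|^2\le4$. This bounds $B$. ∎

**Lemma B.3.** *Let $\mu_1,\dots,\mu_n$ be i.i.d. finitely supported signed measures on $\mathbb R$, whose total variation satisfies $\mathbb E\|\mu_1\|_1^2\le V$. Then*
$$\mathbb E\sup_\eta\Big|\frac1n\sum_i\mu_i(-\infty,\eta]-\mathbb E\mu_1(-\infty,\eta]\Big|\le4\sqrt{V/n}.$$

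*Proof.* Draw $S_i$ from $|\mu_i|/\|\mu_i\|_1$, and let $a_i$ be $\|\mu_i\|_1$ times the sign of $\mu_i(\{S_i\})$. If $\mu_i=0$, take $a_i=S_i=0$. Then
$$\mu_i(-\infty,\eta]=\mathbb E[a_i\mathbf 1\{S_i\le\eta\}\mid\mu_i].$$
By Jensen's inequality and symmetrization, the left side of the lemma is at most
$$\frac2n\,\mathbb E\sup_\eta\Big|\sum_i\xi_ia_i\mathbf 1\{S_i\le\eta\}\Big|,$$
where the $\xi_i$ are independent random signs. Condition on all $(a_i,S_i)$ and sort by $S_i$. Doob's inequality bounds the expected supremum by $2(\sum_ia_i^2)^{1/2}$, whose expectation is at most $2\sqrt{nV}$. ∎

### B.2 Proof of Proposition 4.1

Given $X$, $\hat Y$, the potential outcomes and the past, slot $h$ is retained with probability $e_h\cdot p/e_h=p$. The retention indicators are therefore i.i.d. Bernoulli$(p)$ and independent of $(X,Y,\hat Y)$.

Condition on which units are usable. These units are i.i.d. Each has $(X,Y,\hat Y)$ drawn from the population law, together with an independent uniform $m$-subset of slots.

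*The weights are triangular.* For $i<j\le k$, we have $(A_mg_j)(i)=\varphi_j(i)=0$. The left side is a combination of $g_j(0),\dots,g_j(i)$ in which $g_j(i)$ has a positive coefficient, because $i\le m$. Induction on $i$ gives
$$g_j(i)=0\qquad(i<j).\tag{11}$$

*The bias is at most $\gamma$.* Fix $(X,Y,\hat Y)$. Let $a_j(\eta)$ be the probability that the score is at most $\eta$ after a uniformly chosen $j$-subset of the $K$ wrong slots is corrected. Given any value $J\ge j$, the slots corrected in $Y^{(j)}$ form such a subset, by symmetry. By (11), the unit's term in (5) has conditional mean
$$\sum_{j\le\min(k,K)}\mathbb E[g_j(J)\mathbf 1\{J\ge j\}\mid K]\,a_j(\eta)=\sum_{j\le\min(k,K)}\varphi_j(K)\,a_j(\eta).$$
If $K\le k$, then by (3) this equals $a_K(\eta)=\mathbf 1\{s(X,Y)\le\eta\}$. If $K>k$, its absolute value is at most $\gamma$. Thus the mean $\bar F$ of $\hat F$ satisfies, for all $\eta$,
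$$F(\eta)-\Pr(K>k)-\gamma\le\bar F(\eta)\le F(\eta)+\gamma.\tag{12}$$

*The estimate concentrates uniformly.* Each usable unit contributes a signed measure of total variation at most $B$. By Lemma B.3 and McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\sup_\eta|\hat F(\eta)-\bar F(\eta)|\le\frac{B\big(4+\sqrt{2\log(2/\delta)}\big)}{\sqrt{n'}}\le\Delta.\tag{13}$$
The last step uses $\delta\le1/4$. On this event, if $\hat\eta$ is finite, then
$$F(\hat\eta)\ge\hat F(\hat\eta)-\Delta-\gamma\ge1-\alpha.$$
If $\hat\eta=\infty$, the coverage is $1$. ∎

### B.3 Proof of Proposition 4.2

Lemma B.2 gives $d\ge k$ and $\gamma\le\varepsilon/8$. Together with (7), it also gives $n\pi_m\ge800B^2\log(2/\delta)/\varepsilon^2$. By Chernoff's bound, $n'\ge n\pi_m/2$ except with probability at most $e^{-n\pi_m/8}\le\delta/2$. In that case $\Delta\le\varepsilon/4$.

If (13) holds as well and $\Pr(K>k)\le\varepsilon/4$, then (12) gives
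$$\hat F(\eta_{\alpha-\varepsilon})-\gamma-\Delta\ge1-\alpha+\varepsilon-\varepsilon/4-2\gamma-2\Delta\ge1-\alpha.$$
This proves (2).

For (8), take $w=\lceil\log(16(k+1)/\varepsilon)\rceil$ and $D=\lceil\sqrt{4e(k+w)H}\rceil$. There are two cases.

- If $2D\le\lfloor pH\rfloor$, use $d=D-1$ and $m=\lfloor pH\rfloor$. Then $\theta\le e^{-w}$, because $\Lambda\le4(k+w)H$. Also $\pi_m\ge1/2$ and $-\log\rho(d,m)\le2D^2/m=O_p(k+w)$.
- Otherwise $H=O_p(k+w)$. Use $d=m=H$, for which $\pi_m\rho(d,m)=p^H$.

Substituting into (7) proves (8). ∎

### B.4 Proof of Theorem 4.3

**Properties of the exponent.** For $0<t<1$, the objective in (9) has derivative
$$\log\frac{r\nu}{1-\nu}+\log\Big(1-\frac{t^2}{\nu^2}\Big)$$
in $\nu$. This increases from $-\infty$ to $\infty$ on $(t,1)$. It vanishes when $\nu^2-p\nu-(1-p)t^2=0$, that is, at $\nu_t$. The formula for $\nu_t$ also gives the minimizer at $t=0$ and $t=1$.

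The integrand in (9) has antiderivative $2u\log u-(u-t)\log(u-t)-(u+t)\log(u+t)$. Hence $G$ is continuous on $[0,1]$, and $G(1)=\log(1/p)$.

If $t<t'<1$, then $\nu_{t'}<1$ is feasible for $t$ and gives a strictly smaller objective there. So $G$ is strictly increasing. Finally, $\nu_t=p+O(t^2)$ gives $G(t)=rt^2+O(t^4)$. This proves (a).

Part (a) implies that $H\mathcal E(k/H)$ is at least a positive constant times $k$, so factors polynomial in $k$ are negligible in (10). To prove uniformity, it suffices to treat sequences along which $k/H\to\kappa\in[0,1]$.

**Upper bound.** If $\kappa\ge1/2$, take $d=m=H$ in (7).

If $\kappa<1/2$, take $w=\lceil k^{2/3}\rceil$ and $d=\lceil(1+k^{-1/3})\sqrt\Lambda\rceil$. Then
$$d=(1+o(1))\,H\,t(k/H),\qquad \theta\le e^{-k^{1/3}},\tag{14}$$
so Proposition 4.2 applies for large $k$. It remains to choose $m$.

- If $\kappa>0$, put $t=t(\kappa)$ and $m=\lceil\nu_tH\rceil$. Since $\nu_t>t$, we have $m>d$ for large $k$. Since $\nu_t>p$, the binomial tail satisfies $-H^{-1}\log\pi_m\to\mathrm{kl}(\nu_t\|p)$. Also, $-H^{-1}\log\rho(d,m)$ is a Riemann sum converging to the integral in (9).
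- If $\kappa=0$, put $m=\lfloor pH\rfloor$. Then $\pi_m\ge1/2$ and $d=o(m)$, so
$$-\log\rho(d,m)=(1+o(1))\,d(d+1)\Big(\frac1{m+1}-\frac1{H+1}\Big)=(4r+o(1))k.$$

In each case (7) gives the upper bound in (10), which proves (b).

**Lower bound.** Take $X$ constant, $\hat Y\equiv0$, $Y_h(0)\equiv0$, $e_h\equiv p$ and $Y\in\{0,1\}^H$. Then $K=\sum_hY_h(1)$. A probability vector $q$ on $\{0,\dots,H\}$ defines a law by drawing $K\sim q$ and placing the ones uniformly at random.

We may assume $H\le k^2$. For larger $H$, use the construction on $k^2$ slots and set all other outcomes to zero. The extra slots carry no information, and by (a) the claimed value is $(4r+o(1))k$ for both horizons. Throughout, $k$ is large.

*Step 1: a perturbation supported on $\{0,\dots,k\}$ with almost no low-degree part.* Put
$$k_0=\min(k,\lfloor H/2\rfloor),\qquad w=\lceil k^{2/3}\rceil,$$
$$\Lambda_0=4(k_0-2w)(H-k_0),\qquad d=\lfloor(1-k^{-1/3})\sqrt{\Lambda_0}\rfloor.$$
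Then $d\le H$ and $d=(1+o(1))Ht(k/H)$. Define
$$v=\frac{L^w\mathbf 1_{k_0-w}}{\|L^w\mathbf 1_{k_0-w}\|_1}.$$
This vector is supported on $[k_0-2w,k_0]$. Its entries sum to zero, because $L$ is symmetric and annihilates constants.

Conjugating $L$ by $\mathrm{diag}((-1)^i)$ gives a nonnegative matrix. Its column sums are $2b(i)+2b(i-1)$, which are at least $\Lambda_0$ on $[k_0-2w,k_0]$. Hence the entries of $v$ alternate in sign, and the denominator above is at least $\Lambda_0^w$.

Let $z$ be the projection of $v$ onto polynomials of degree less than $d$. Its entries also sum to zero. By Lemma B.1,
$$\|z\|\le(d^2/\Lambda_0)^w\le e^{-2k^{1/3}}.\tag{15}$$

*Step 2: the perturbation changes coverage.* Both scores in (c) are functions of $K$. We choose a threshold $\eta^\circ$, and let $S$ be the set of values of $K$ whose score exceeds it. Write $v(S)=\sum_{i\in S}v(i)$.

- For parity, take $\eta^\circ=0$. Since $v$ alternates in sign and sums to zero, $|v(S)|=1/2$.
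- For the total, some entry of $v$ has absolute value at least $1/(2w+1)$. That entry is the difference of two consecutive tail sums. Hence some integer $\eta^\circ\in[0,k_0)$ gives $|v(S)|\ge1/(4w+2)$.

In both cases $0\notin S$, and $S$ contains some $i_1\le k$. By (15) and the stated ranges of $\varepsilon$,
$$\frac\alpha4\big(|v(S)|-\|z\|_1\big)>\varepsilon.\tag{16}$$
Changing the sign of $v$ and $z$ if necessary, assume $v(S)>0$.

*Step 3: two laws that the rule must distinguish.* Define
$$q=\frac{\varepsilon}{4(H+1)}\mathbf 1+\frac\alpha4|v|+a\mathbf 1_0+a'\mathbf 1_{i_1},\qquad q'=q+\frac\alpha4(v-z),$$
where $\mathbf 1$ is the all-ones vector. Choose $a,a'\ge0$ so that $q$ has total mass $1$ and $q(S)=\alpha-\varepsilon$. This is possible because the first two terms have total mass
$$(\varepsilon+\alpha)/4<\alpha-\varepsilon\le1-\alpha+\varepsilon.$$
By (15), $|z(i)|\le\varepsilon/(H+1)$ for all $i$, so $q'$ is also a probability vector.

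Under $q$ we have $\Pr(K>k)\le\varepsilon/4$ and $\eta_{\alpha-\varepsilon}\le\eta^\circ$. Efficiency therefore requires $\hat\eta\le\eta^\circ$ with probability at least $1-\delta$. Under $q'$, inequality (16) gives $q'(S)>\alpha$. Validity therefore requires $\hat\eta>\eta^\circ$ with probability at least $1-\delta$.

The two laws of the sample thus have total variation distance at least $1-2\delta\ge1/2$. Let $\chi^2$ be the chi-square divergence of one observed unit under $q'$ from one under $q$. The total variation distance is at most $\frac12\sqrt{(1+\chi^2)^n-1}$, so
$$n\ge\frac{\log2}{\chi^2}.\tag{17}$$

*Step 4: the observed laws are close.* A sufficient statistic for one unit is the number $N\sim\mathrm{Bin}(H,p)$ of treated slots together with the number of ones observed. Given $N=m$, the latter has law $A_m^\top q$ or $A_m^\top q'$.

The uniform component of $q$ gives $A_m^\top q\ge\varepsilon/(4(m+1))$ entrywise. The vector $q'-q$ has norm at most $1$ and is orthogonal to all degrees below $d$. Lemma B.1 therefore gives
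$$\chi^2\le\mathbb E\Big[\frac{4(N+1)}\varepsilon\,\|A_N^\top(q'-q)\|^2\Big]\le\frac{4(H+1)}\varepsilon\,\mathbb E\,\rho(d,N).\tag{18}$$

For $M>d$ and $x\in[M-1,M]$,
$$\frac{(d-1)^2}{x^2}\le\frac{d^2}{M^2}\le\frac{d(d+1)}{M(M+1)}.$$
Put $t=(d-1)/H$. For $m\ge d$ it follows that
$$-\log\rho(d,m)\ge H\int_{m/H}^1\log\frac{u^2}{u^2-t^2}\,du.$$
Also, $\rho(d,m)=0$ for $m<d$, and $\Pr(N=m)\le e^{-H\,\mathrm{kl}(m/H\|p)}$. Summing over $m$ gives $\mathbb E\rho(d,N)\le(H+1)e^{-HG(t)}$.

Combining this with (17) and (18),
$$\log n\ge H\,G\Big(\frac{d-1}H\Big)-O(\log k)=(1+o(1))\,H\,\mathcal E(k/H).$$
The last step uses the continuity of $G$ when $\kappa>0$, and $G(t)\sim rt^2$ when $\kappa=0$. This proves (c) and completes the proof of (10). ∎

## Appendix C. Proofs of the Extensions

**Proof of Proposition 5.1.** For the lower bound, take a constant policy whose arm is logged with probability exactly $p$, set the outcomes of all other arms to zero, and apply Theorem 4.3(c).

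For the upper bound, keep each slot with probability $p$ divided by the propensity of its logged arm. For a fixed arm sequence, call a slot *retained* if it is kept and its logged arm agrees with the sequence. As in B.2, these indicators are i.i.d. Bernoulli$(p)$ and independent of $X$ and of all real and synthetic outcomes. Condition on $X$ and these outcomes.

For an outcome sequence $y$, let $a(y)$ be the sequence of arms that the policy selects along $y$. Call $y$ a *candidate* if each $y_h$ equals $\hat Y_h(a_h(y))$ or $Y_h(a_h(y))$. Let $K(y)$ be the number of wrong slots for $a(y)$. Let $j(y)$ be the number of those slots in which $y$ takes the real value.

The arm $a_h(y)$ depends only on earlier entries of $y$. A candidate is therefore determined by its successive choices at wrong slots, and at most $\binom ij$ candidates have $(K(y),j(y))=(i,j)$. The only candidate with $j(y)=K(y)$ is the true sequence $Y$.

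Define a weight $\omega(y)$ as follows. Apply steps 2 and 3 of Section 4.1 to the arm sequence $a(y)$, and take the coefficient of the label $y$ in the inner sum of (5), or zero if the unit is not usable. Average this coefficient over the random subset and order, and divide by $\pi_m$. The function $\omega$ has finite support and is computable from the observations.

For a candidate with $j=j(y)\le k$, the calculation in B.2 gives
$$\mathbb E\,\omega(y)=\frac{\varphi_j(K(y))}{\binom{K(y)}j},\qquad \mathbb E|\omega(y)|\le\frac B{\binom{K(y)}j}.$$
All other sequences have $\omega(y)=0$. By the count of candidates and (3), the sum $\sum_y\omega(y)\mathbf 1\{s(X,y)\le\eta\}$ has mean within $H\gamma$ of $\mathbf 1\{s(X,Y)\le\eta,\ K\le k\}$. The same count gives
$$\mathbb E\|\omega\|_1\le D:=(H+1)(k+1)B.$$

Let $\tilde K(y)$ count the retained wrong slots for $a(y)$. If $\omega(y)\ne0$, then symmetry among those slots gives
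$$|\omega(y)|\le\frac{B}{\pi_m\binom{\tilde K(y)}{j(y)}}.$$
Such a candidate is determined by its choices at retained wrong slots. Counting as before gives $\|\omega\|_1\le D/\pi_m$, and hence $\mathbb E\|\omega\|_1^2\le D^2/\pi_m$.

Now average these weighted sums over all $n$ units. Apply (6) with $\gamma$ replaced by $H\gamma$ and with $\Delta=4D/(\delta\sqrt{n\pi_m})$. By Lemma B.3 and Markov's inequality, the uniform deviation is at most $\Delta$ with probability at least $1-\delta$. Validity follows as in B.2.

Use the parameters from the upper bound in B.4. Either $\gamma=0$, or (14) and $H\le k^c$ give $H\gamma\le\varepsilon/8$ for large $k$. As in B.3, efficiency follows once $n\ge256D^2/(\delta^2\varepsilon^2\pi_m)$. This exceeds (7) by at most a factor polynomial in $k$. ∎

**Proof of Proposition 5.2.** Step 1 of Section 4.1 produces i.i.d. Bernoulli$(p)$ indicators $R_h\le T_h$, independent of $X$, $\hat Y$ and the potential outcomes. Put $p_0=1-(1-p)^{1/U}$. For each slot, draw $U$ bits from the i.i.d. Bernoulli$(p_0)$ law conditioned on their maximum being $R_h$. Unconditionally, all these bits are i.i.d. Bernoulli$(p_0)$.

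Give each outcome its own bit from every slot on which it depends, and add fresh Bernoulli$(p_0)$ bits until it has $U$. Retain the outcome if all its bits equal $1$. These retention indicators are i.i.d. Bernoulli$(p_0^U)$. A retained outcome had all its relevant slots treated, so it equals its value under the always-treat regimen. These are the only properties of step 1 used in B.2 and B.3.

With unrestricted carry-over, take $e_h\equiv p$, $\hat Y\equiv0$ and $s(x,y)=y_H$. Compare the law in which all outcomes are zero with the law in which the last outcome is instead $\prod_hT_h$. Conditions (1) and (2) with $k=0$ force the rule to distinguish these laws with both error probabilities at most $\delta$. The two samples coincide except with probability at most $np^H$, so $np^H\ge1-2\delta$. ∎
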